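# Learning the Perceptron Rule: A Short Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Can gradient descent (GD) discover the Perceptron algorithm? Theorem 1 of *Learning with Plasticity Rules: Generalization and Robustness* asserts that GD on an additive output rule, from any starting rule, converges to the Perceptron's sign pattern. This note gives a short proof from one observation: learning the rule is regularized logistic regression, so the limit is a positive combination of explicit $2\times2$ matrices. The argument includes convergence, and for balanced labels it shows that the limit is exactly a positive multiple of the Perceptron rule. The original statement lists no assumptions on the data, and in that generality it is false: there is a counterexample for every nonzero label imbalance. A necessary and sufficient condition for the sign pattern settles every instance.

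## 1 Introduction

A plasticity rule tells a synapse how to change, given the activity at its two ends. In the output layer of a binary classifier, such a rule is a table of four numbers, which can itself be trained. The main analytical result of Anonymous [2021], called *the source* below, is its Theorem 1: when the network weights are initialized to zero, GD takes any initial table to one with sign pattern $[-,+;+,-]$.

**Why logistic regression?** The weights produced by an additive rule are linear in the rule $r$. The margin of an example is therefore $\langle r,Z\rangle$ for a $2\times2$ matrix $Z$, which plays the role of a feature vector. Regularized logistic regression returns a positive combination of its signed feature vectors, so the signs of the learned rule can be read from $Z$.

**Summary of Results.** Theorem 1 proves the claim for balanced labels. It also proves it for arbitrary labels when activities are $\pm1$ and either half the neurons fire or the loss is measured on the example just learned. The claim cannot be proved without some restriction, because it is false for the loss formula in the source's own proof (Theorem 2). Theorem 3 determines the limiting signs with no assumption on the data, so it covers every instance on which the claim is true. The proof of Theorem 1 uses neither of the other two.

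### 1.1 Related work

**Plasticity Rules.** Training a synaptic rule by gradient methods goes back at least to Bengio et al. [1992]. Confavreux et al. [2020] and Perin et al. [2026] search for local rules numerically. The only earlier argument I know for the present theorem is in Appendix B of the source, which supplies the model and the idea of examining a stationary point of the regularized loss. The source also notes linearity in the rule and convexity. Its argument expands the softmax gradient in joint firing probabilities and compares signs entry by entry, leaving convergence implicit. The proof here needs neither the expansion nor the comparison.

**Regularized Optimization.** The tools are classical. Equation (3) below is the representer identity [Kimeldorf and Wahba, 1971] in its form for logistic regression [Jaakkola and Haussler, 1999]. Treating a GD step as a contraction is standard [Polyak, 1987]. Both are derived in the proof, which relies only on calculus and the contraction mapping principle. Ziyin [2023] studies in general how weight decay favors symmetric solutions, such as the opposite columns found here.

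## 2 Learning an Output Layer Rule

The setting is that of the source's proof: two labels, a fixed feature layer, zero initial weights, cross-entropy loss and a squared Euclidean regularizer.

**Examples.** An example $(y,s)$ consists of the activities $y$ of $n$ neurons and a label $s\in\{-1,1\}$. A firing neuron has activity $1$ and a silent one has activity $-\epsilon$. The source uses both the $0/1$ code ($\epsilon=0$) and the $\pm1$ code ($\epsilon=1$), and both are allowed here. Let $\chi_1(y)$ and $\chi_0(y)$ be the indicator vectors of the firing and silent neurons. Then
$$\chi_0(y)+\chi_1(y)=\mathbf 1,\qquad \chi_1(y)-\epsilon\chi_0(y)=y.$$

**Rules.** A rule is a matrix $r=[r(0,0),r(0,1);\,r(1,0),r(1,1)]$, with the entrywise inner product and norm. Fix $\eta>0$. On a misclassified example, a neuron in state $a$ has $\eta r(a,0)$ added to its weight into the true label, and $\eta r(a,1)$ added to its weight into the other label.

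| | true label | wrongly predicted label |
|---|---|---|
| silent ($a=0$) | $-1$ | $1$ |
| firing ($a=1$) | $1$ | $-1$ |

Table 1: The Perceptron rule $P$.

**Training.** A *batch* $B$ is a probability distribution on examples. It may itself be random, with a law that does not depend on $r$. Starting from zero weights, the average update over $B$ gives output node $c\in\{-1,1\}$ the weight vector
$$w_c=\eta\sum_{a}\mathbb E_B\big[r(a,1_{c\ne s})\,\chi_a(y)\big].$$
For $\lambda>0$, the loss of the rule is
$$L(r)=\mathbb E\left[-\log\frac{e^{w_s\cdot y}}{e^{w_1\cdot y}+e^{w_{-1}\cdot y}}\right]+\frac\lambda2\|r\|^2 ,$$
where $\mathbb E$ draws $B$ and then $(y,s)\sim B$. GD is the iteration $r\leftarrow r-\alpha\nabla L(r)$, with any step size in the usual range $0<\alpha<2/\beta$. Here $\beta$ is the Lipschitz constant of $\nabla L$, and the proof shows that $\beta\le\lambda+\eta^2n^2/2$.

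**Two readings.** Let $D$ be the distribution of the examples misclassified by the initial network. If ties are broken by a fair coin, this is the data distribution. The source describes its loss in words as following an update on one random example, while its formula for the weights averages the update over $D$. The definition above includes both:

- the *single-example loss*, where $B$ is a point mass at an example drawn from $D$;
- the *population loss*, where $B=D$.

## 3 Recovering the Perceptron

Write $m=\mathbb E_B[s]$ for the label imbalance of a batch, and $\mu=\mathbb E_B[sy]$ for its mean signed example.

**Theorem 1.** *From every starting rule, GD converges geometrically to the same rule $r^*$. This rule has sign pattern $[-,+;+,-]$ in each of the following cases.*

*(a) Almost surely $m\,(\mathbf 1\cdot y)=0$, and $\mu$ is not almost surely zero. In this case $r^*=cP$ for some $c>0$.*

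*(b) The loss is the single-example loss, the code is $\pm1$, and each of the two states occurs at some neuron with positive probability.*

The condition $m\,(\mathbf 1\cdot y)=0$ holds in either code when the labels are balanced. In the $\pm1$ code it also holds for arbitrary labels when exactly half the neurons fire.

### 3.1 Analyzing the hypotheses

The nondegeneracy conditions are necessary. In the notation of the proof, if $\mu=0$ almost surely then $\mathbb EA_a=\eta\,\mathbb E[\mu\cdot v_a]=0$, so $r^*=0$. If a state never occurs, its row of $r^*$ is zero by (3).

The regularizer is also necessary. Without it, adding a constant to all four starting entries adds that constant to every iterate, so any limit could be made entirely positive.

For the population loss, balanced labels are the only label frequencies that guarantee the conclusion.

**Theorem 2.** *For every nonzero $m\in[-1,1]$ there is a distribution $D$, labeled by the majority function, with imbalance $m$ and $\mu\neq0$, on which GD for the population loss does not converge to the pattern $[-,+;+,-]$. This holds in both codes, for all $\eta,\lambda>0$ and all starting rules.*

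All remaining instances are decided by training each row of the rule separately. Set
$$v_a=\mathbb E_B[s\chi_a(y)],\qquad A_a=\eta\,s\,(y\cdot v_a),\qquad \psi(t)=\frac1{1+e^t}. \tag{1}$$
Let $t_a$ solve $\lambda t=\mathbb E[A_a\psi(2tA_a)]$. There is exactly one solution, since the right side is continuous, bounded and nonincreasing in $t$.

**Theorem 3.** *For any law of the batch, $r^*=[d_0,-d_0;d_1,-d_1]$, where $d_a$ has the same sign (possibly zero) as*
$$g_a=\mathbb E\big[A_a\,\psi(2t_{1-a}A_{1-a})\big].$$
*In particular, GD converges to the pattern $[-,+;+,-]$ if and only if $g_0<0<g_1$.*

## 4 Discussion

Does it matter that Theorem 1(a) gives the Perceptron rule itself, and not only its signs? It does, because the signs alone do not ensure learning. Consider the rule $[-1,1;6,-6]$ and the three positive examples $2e_j-\mathbf 1\in\{-1,1\}^4$, $j=1,2,3$, all correctly classified by $(1,1,1,-3)$. Each update raises the score of one example by $9\eta$ and lowers the other two by $5\eta$ each. After the first update from zero weights, the three scores always have a negative sum, so some example is always misclassified. Thus Theorem 3 of the source, on rules with unequal rows, also needs a further hypothesis. In the $\pm1$ code, the rule $cP$ inherits the classical convergence guarantee of Rosenblatt [1962] directly.

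Like the source's proof, this note holds the distribution of mistakes fixed while the rule varies. In sequential training, later mistakes depend on the rule, and the margin is no longer linear in it. Which rules does GD find then?

## References

Anonymous. Learning with plasticity rules: Generalization and robustness. Submitted to the *5th Workshop on Meta-Learning at NeurIPS*, 2021. A version is publicly listed under R. C. Cristian, M. Dabagia, C. Papadimitriou and S. Vempala.

Samy Bengio, Yoshua Bengio, Jocelyn Cloutier, and Jan Gecsei. On the optimization of a synaptic learning rule. In *Preprints Conf. Optimality in Artificial and Biological Neural Networks*, 1992.

Basile Confavreux, Friedemann Zenke, Everton J. Agnes, Timothy Lillicrap, and Tim P. Vogels. A meta-learning approach to (re)discover plasticity rules that carve a desired function into a neural network. *bioRxiv*, 2020.

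Tommi Jaakkola and David Haussler. Probabilistic kernel regression models. In *Workshop on Artificial Intelligence and Statistics*, 1999.

George Kimeldorf and Grace Wahba. Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, 33(1):82–95, 1971.

Andrea Perin, Fabio Anselmi, and Stephane Deny. A method to automatically discover symbolic local learning rules. *arXiv:2611.12248*, 2026.

Boris T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

Frank Rosenblatt. *Principles of Neurodynamics*. Spartan Books, 1962.

Liu Ziyin. Symmetry induces structure and constraint of learning. *arXiv:2309.16932*, 2023.

# Supplementary Material

## A Mathematical proofs

**Proof of Theorem 1.** With the notation (1), we have $w_1-w_{-1}=\eta\sum_a\big(r(a,0)-r(a,1)\big)v_a$. The margin $(w_s-w_{-s})\cdot y$ is therefore $\langle r,Z\rangle$, where $Z=[A_0,-A_0;A_1,-A_1]$, and
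$$L(r)=\mathbb E\log\big(1+e^{-\langle r,Z\rangle}\big)+\frac\lambda2\|r\|^2. \tag{2}$$

The function $\log(1+e^{-t})$ has derivative $-\psi(t)$ and second derivative in $[0,\frac14]$. Also $|A_0|+|A_1|\le\eta n$, so $\|Z\|^2\le2\eta^2n^2$. Hence the Hessian of $L$ has eigenvalues in $[\lambda,\beta]$, with $\beta\le\lambda+\eta^2n^2/2$. A GD step is thus a contraction with factor $\max\{|1-\alpha\lambda|,|1-\alpha\beta|\}<1$. Its iterates converge geometrically to its unique fixed point $r^*$, at which $\nabla L=0$:
$$\lambda r^*=\mathbb E\big[\psi(\langle r^*,Z\rangle)\,Z\big]. \tag{3}$$

(a) Since $v_0+v_1=m\mathbf 1$, we have $A_0+A_1=\eta sm(\mathbf 1\cdot y)=0$. So $Z=A_1P$, and (3) gives $r^*=cP$ with $\lambda c=\mathbb E[\psi(4cA_1)A_1]$. Since $v_1-\epsilon v_0=\mu$,
$$(1+\epsilon)\,\mathbb EA_1=\mathbb E[A_1-\epsilon A_0]=\eta\,\mathbb E[sy\cdot\mu]=\eta\,\mathbb E\|\mu\|^2>0 .$$
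If $c\le0$, then $\psi(4cA_1)A_1\ge A_1/2$ for either sign of $A_1$, because $\psi$ is decreasing and $\psi(0)=\frac12$. This gives $\lambda c\ge\mathbb EA_1/2>0$, a contradiction. Hence $c>0$.

(b) Here $v_a=s\chi_a(y)$. So $A_1$ is $\eta$ times the number of firing neurons, and $A_0$ is $-\eta$ times the number of silent ones. Neither is almost surely zero and $\psi>0$, so (3) has sign pattern $[-,+;+,-]$. $\square$

**Proof of Theorem 2.** Take an odd $n>1/|m|$. Draw $s$ with mean $m$, and let a uniformly random set of $(n+s)/2$ neurons fire. The label is then the majority vote, and
$$v_1=\frac{mn+1}{2n}\,\mathbf 1,\qquad v_0=\frac{mn-1}{2n}\,\mathbf 1 .$$
In either code, $\mu=v_1-\epsilon v_0\ne0$. Moreover $A_0=\theta A_1$, where $\theta=(mn-1)/(mn+1)>0$. By (3), the top row of $r^*$ is $\theta$ times its bottom row, so the rows cannot have opposite signs. $\square$

For example, $n=3$ and $\Pr(s=1)=3/4$ give $\theta=1/5$. At $r=0$, both entries in the second column of the gradient are then positive. This is where the source's argument fails: it asserts that a positive entry in the first row of the gradient forces a negative entry beneath it.

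**Proof of Theorem 3.** The columns of $Z$ are opposite, so by (3) the columns of $r^*$ are too. Fix $a$, and let $q$ be the rule whose row $a$ is zero and whose other row is $(t_{1-a},-t_{1-a})$. By (2) and the definition of $t_{1-a}$, row $a$ of $\nabla L(q)$ is $(-g_a,g_a)$ and its other row is zero.

If $g_a=0$, then $q$ is stationary, so $r^*=q$ and $d_a=0$. Otherwise $q\ne r^*$, and the lower bound on the Hessian gives
$$2g_ad_a=\langle\nabla L(r^*)-\nabla L(q),\,r^*-q\rangle\ge\lambda\|r^*-q\|^2>0. \qquad\square$$
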